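\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dK}{d_{\mathrm{K}}}
\DeclareMathOperator{\lip}{Lip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Random neural networks with non-symmetric biases]{Sharp bounds for the Lipschitz constant of random neural networks with non-symmetric biases}
\author{Claude}
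\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Lipschitz constant of ReLU networks on $\RR^d$ with $L$ hidden layers and He-initialized weights, without assuming that the biases are symmetric. The upper bound known in this generality is exponential in the depth and grows with the width. We assume a width that is at least $d$ times a fixed polynomial in $L$. For i.i.d.\ biases with a completely arbitrary distribution, we prove that the Lipschitz constant is at most of order $\sqrt{dL\ln(\ee L)}$. For $d\ge3$, every constant positive bias attains this order. More precisely, if the norms of the positive parts of the bias vectors concentrate, then the Lipschitz constant equals $\sqrt{d\,\Gamma_L\ln(\ee L)}$ up to absolute constants, where $\Gamma_L\in[1,2L]$ is an explicit functional of the bias distribution. For a distribution of finite variance, $\Gamma_L$ grows linearly if the mean is positive and stays bounded otherwise. If the distribution may change from layer to layer, we show that the worst-case order is exactly $2^{L/2}\sqrt d$.
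\end{abstract}

\maketitle

\section{Introduction}

Small adversarial changes of the input can have a large effect on the output of a neural network \cite{szegedy}. For a network $\Phi:\RR^d\to\RR$, the largest possible effect is measured by
\[
\lip(\Phi):=\sup_{x\neq y}\frac{|\Phi(x)-\Phi(y)|}{|x-y|},
\]
where $|\cdot|$ is the Euclidean norm. Geuchen, St\"oger, Telaar and Voigtlaender \cite[Theorem~3.3]{GSTV} considered random ReLU networks with $L$ hidden layers of width $N>d+2$ and a variant of the He initialization \cite{he}. They proved that, with high probability and for \emph{arbitrary} independent biases,
\begin{equation}\label{eq:old}
\lip(\Phi)\lesssim(3\sqrt2)^L\sqrt{L\ln\Big(\frac{\ee N}{d+1}\Big)}\,\sqrt d .
\end{equation}
In expectation, their bound holds with $2\sqrt2$ in place of $3\sqrt2$.

The sharper upper bounds that we know of all require biases that are zero or symmetric. Symmetry makes each neuron active with probability $1/2$ at every input, so that a layer preserves the length of a derivative on average. It excludes, for example, the common choice of a small positive constant as the initial bias \cite[Section~6.3.1]{GBC}.

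We show that the answer is different without symmetry, and we determine it. For networks of width $N\ge(2L)^Cd$, our contributions are as follows.
\begin{enumerate}
\item If the biases are i.i.d.\ with any distribution at all, then $\lip(\Phi)\lesssim\sqrt{dL\ln(\ee L)}$.
\item If, in addition, $d\ge3$ and the norms of the positive parts of the bias vectors concentrate, then $\lip(\Phi)\asymp\sqrt{d\,\Gamma_L\ln(\ee L)}$. The constants are absolute, and $\Gamma_L$ is computed from the bias distribution by a scalar recursion. For a fixed distribution with finite variance and mean $\mu$, the order is
\[
\sqrt{dL\ln(\ee L)}\quad\text{if }\mu>0,\qquad\qquad\sqrt{d\ln(\ee L)}\quad\text{if }\mu\le0 .
\]
In particular, the bound in (1) is sharp.
\item For the fully general biases allowed in \eqref{eq:old}, we have $\lip(\Phi)\lesssim2^{L/2}\sqrt d$. This bound is sharp as well.
\end{enumerate}

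Section~\ref{sec:background} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:prelim} develops the tools. We prove the upper bounds in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. The appendices contain the proofs of two preliminary lemmas and the evaluation of $\Gamma_L$.

\subsection{Related work}

Besides \eqref{eq:old}, the paper \cite{GSTV} shows that $\lip(\Phi)\asymp\sqrt d$ for shallow networks, and that $\lip(\Phi)\gtrsim\sqrt d$ for wide deep networks with symmetric biases. Earlier upper bounds for networks without biases appear in \cite{buchanan,nguyen}. The closest work is that of Dirksen, Finke, Geuchen, St\"oger and Voigtlaender \cite{DFGSV}, who found the order $\sqrt{d\ln(\ee L)}$ for networks without biases and also treated symmetric biases. Remark~\ref{rem:compare} gives a detailed comparison.

Several ingredients of our proofs come from these and other papers. From \cite{GSTV} we take the use of Dudley's inequality in the last layer and the count of activation patterns. From \cite{DFGSV} we take two ideas for the lower bound: applying Sudakov's inequality to finite differences in a fixed direction, and observing that deleting the biases cannot increase the Lipschitz constant. Lemma~\ref{lem:good} is a version with biases of the weight distribution condition of Hand and Voroninski \cite{HV}, restricted to the range of the preceding layers as in Cocola \cite{cocola}. Variance and correlation maps are standard in the mean-field theory of deep networks \cite{poole,schoenholz}.

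The new part of the argument concerns the variance map of a non-symmetric bias distribution. Its square root is convex and $1$-Lipschitz. We show that these two properties control the Jacobian of a finite network on all of $\RR^d$, including inputs at which the hidden state almost vanishes.

\subsection{Notation}

The letters $c,C$ denote positive absolute constants that may change from line to line. Constants with a subscript keep their value. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants, unless a subscript indicates a dependence. We write $a_+=\max\{a,0\}$, coordinatewise for vectors. For nonzero vectors, $\hat u=u/|u|$, and $\angle(u,u')\in[0,\pi]$ is the angle. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_1$ is the largest $\ell^1$-norm of a column. Both are submultiplicative. The Kolmogorov distance $\dK$ of two laws on $\RR$ is the uniform distance of their distribution functions. The letter $g$ denotes a standard Gaussian variable that is independent of everything else.

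\section{Background}\label{sec:background}

Our most general setting is that of \cite[Assumption~2.1]{GSTV}.

\begin{assumption}\label{ass:1}
The network is $\Phi(x)=W^{(L)}x^{(L)}+b^{(L)}$, where
\[
x^{(0)}=x\in\RR^d,\qquad x^{(\ell+1)}=\big(W^{(\ell)}x^{(\ell)}+b^{(\ell)}\big)_+\in\RR^N\quad(0\le\ell<L).
\]
The entries of $W^{(0)},\dots,W^{(L-1)}$ have law $\mathcal N(0,2/N)$, and those of $W^{(L)}\in\RR^{1\times N}$ have law $\mathcal N(0,1)$. Each bias entry has its own arbitrary law on $\RR$. All weight and bias entries are independent.
\end{assumption}

Initialization schemes usually draw all biases in the same way, which leads to the following special case.

\begin{assumption}\label{ass:2}
Assumption~\ref{ass:1} holds, and all entries of $b^{(0)},\dots,b^{(L-1)}$ have the same law $\mathcal D$.
\end{assumption}

This assumption asks for no symmetry, density or moments. Throughout the paper, the width satisfies
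\begin{equation}\label{eq:width}
N\ge(2L)^{C_*}d
\end{equation}
with a sufficiently large absolute constant $C_*$.

\section{Main results}\label{sec:main}

\subsection{Identically distributed biases}

The first result holds for every bias distribution.

\begin{theorem}\label{thm:universal}
Suppose that Assumption~\ref{ass:2} and \eqref{eq:width} hold. Then:
\begin{enumerate}
\item $\lip(\Phi)\le C\sqrt{dL\ln(\ee L)}$ with probability at least $1-2(\ee L)^{-d}$.
\item $\EE[\lip(\Phi)]\le C\sqrt{dL\ln(\ee L)}$.
\end{enumerate}
\end{theorem}

To describe the exact order, let $\beta\sim\mathcal D$ and assume $\EE\beta_+^2<\infty$. Define
\begin{equation}\label{eq:Gamma}
F(s):=2\,\EE(\sqrt s\,g+\beta)_+^2,\qquad\Gamma_L:=\sup_{s>0}\,(F^{\circ L})'(s),
\end{equation}
where $F^{\circ L}$ is the $L$-fold iterate. Multiplying $\beta$ by a positive number does not change $\Gamma_L$.

\begin{theorem}\label{thm:exact}
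Suppose that Assumption~\ref{ass:2} and \eqref{eq:width} hold and that $\EE\beta_+^2<\infty$. With a suitable absolute constant $C$, put
\[
\delta:=\PP\Big(\max_{\ell<L}\Big|\frac1N|b^{(\ell)}_+|^2-\EE\beta_+^2\Big|>(2L)^{-C}\,\EE\beta_+^2\Big).
\]
\begin{enumerate}
\item $\lip(\Phi)\le C\sqrt{d\,\Gamma_L\ln(\ee L)}$ with probability at least $1-2(\ee L)^{-d}-\delta$.
\item If $d\ge3$, then $\lip(\Phi)\ge c\sqrt{d\,\Gamma_L\ln(\ee L)}$ with probability at least $1-2(\ee L)^{-cd}-\delta$.
\item If $d\ge3$ and $\delta\le1/(2L)$, then $\EE[\lip(\Phi)]\asymp\sqrt{d\,\Gamma_L\ln(\ee L)}$.
\end{enumerate}
\end{theorem}

The number $\delta$ is zero for constant biases and for nonpositive biases. For fixed $\mathcal D$ and $L$, it tends to zero as $N\to\infty$. If $\beta_+$ is sub-gaussian, Bernstein's inequality gives $\delta\le2L\exp(-c_{\mathcal D}N(2L)^{-2C})$.

\begin{proposition}\label{prop:Gamma}
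Let $\EE\beta_+^2<\infty$ and $\mu:=\EE\beta\in[-\infty,\infty)$.
\begin{enumerate}
\item We have $1\le\Gamma_L\le2L$. If $\PP(\beta>t)\le\PP(\beta<-t)$ for all $t>0$, then $\Gamma_L=1$.
\item If $\mu<0$, then $\sup_L\Gamma_L<\infty$.
\item If $\mu\ge0$ and $0<\EE\beta^2\le\alpha\,\EE\beta_+^2$, then $\Gamma_L\asymp_\alpha1+L\mu^2/\EE\beta^2$.
\end{enumerate}
\end{proposition}

For example, $\mathcal N(\mu,\sigma^2)$ biases with $\mu>0$ and $\sigma\ge0$ satisfy (3) with $\alpha=2$. For them, Theorem~\ref{thm:exact} reads
\[
\lip(\Phi)\asymp\sqrt{d\,\Big(1+\frac{L\mu^2}{\mu^2+\sigma^2}\Big)\ln(\ee L)} .
\]
Taking $\sigma=0$ shows that every constant positive bias, however small, attains the bound of Theorem~\ref{thm:universal} when $d\ge3$.

Theorem~\ref{thm:universal} is proved in Section~\ref{sec:upper-iid}, Theorem~\ref{thm:exact} in Sections~\ref{sec:upper-iid} and~\ref{sec:lower-iid}, and Proposition~\ref{prop:Gamma} in Appendix~\ref{app:Gamma}.

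\subsection{Arbitrary biases}

If the layers may have different bias distributions, exponential growth does occur. The next theorem gives its exact order.

\begin{theorem}\label{thm:arbitrary}
Suppose that \eqref{eq:width} holds.
\begin{enumerate}
\item Under Assumption~\ref{ass:1}, the bound $\lip(\Phi)\le C\,2^{L/2}\sqrt d$ holds with probability at least $1-2\ee^{-d}$, and in expectation.
\item There are deterministic biases for which $\lip(\Phi)\ge c\,2^{L/2}\sqrt d$ holds with probability at least $1-2\ee^{-d}$, and in expectation.
\end{enumerate}
\end{theorem}

The two parts are proved in Sections~\ref{sec:upper-arb} and~\ref{sec:lower-arb}.

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:arbitrary} allows the same biases as \eqref{eq:old}. It lowers the base of the exponential to the optimal value $\sqrt2$ and removes both the factor $\sqrt L$ and the logarithm. For i.i.d.\ biases, Theorem~\ref{thm:universal} removes the exponential altogether.

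In \cite{DFGSV}, the estimate $\lip(\Phi)\asymp\sqrt{d\ln(\ee L)}$ is proved for zero biases and $N\gtrsim dL^6\ln(\ee L)$, and the lower bound is extended to arbitrary biases. The upper bounds for nonzero biases in that paper require symmetric laws with bounded densities. For a fixed sub-exponential law of this kind, they have order $\sqrt d\,(\sqrt L+\sqrt{\ln N})$. Zero and symmetric biases both have $\Gamma_L=1$. Theorem~\ref{thm:exact} also covers the laws with $\Gamma_L>1$, and improves the lower bound of \cite{DFGSV} by the factor $\sqrt{\Gamma_L}$, which can be of order $\sqrt L$.

Our width condition is stronger than those of \cite{GSTV,DFGSV}. It is linear in $d$, but the exponent $C_*$ given by the proof is large, and we have not optimized it. When \eqref{eq:width} fails, the logarithm in \eqref{eq:old} is $O(\ln(\ee L))$. Hence \eqref{eq:old} and Theorem~\ref{thm:arbitrary} together give a width-independent bound for all $N>d+2$ and all biases.
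\end{remark}

\begin{remark}
The term $\delta$ cannot be omitted from Theorem~\ref{thm:exact}. Let $\beta=\eps^{-2/3}$ with probability $\eps$, and $\beta=1$ otherwise. For fixed $N,L$ and sufficiently small $\eps$, Proposition~\ref{prop:Gamma} gives $\Gamma_L\asymp1$. However, with probability close to one, all hidden biases of the network equal $1$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:exact}(2) uses difference quotients in one arbitrary, prescribed direction. Choosing $(1,0,\dots,0)$ or $(1,\dots,1)$, and comparing norms for the upper bound, extends Theorem~\ref{thm:exact} to the $\ell^p$-norm on the input for every $p\in[1,\infty]$. Both bounds are then multiplied by $d^{\max\{0,1/2-1/p\}}$.
\end{remark}

\section{Technical preliminaries}\label{sec:prelim}

\subsection{Gradients and standard inequalities}

Let $A_\ell(u):=(W^{(\ell)}u+b^{(\ell)})_+$. Let $D_\ell(u)$ be the diagonal matrix whose $i$-th entry is the indicator of $(W^{(\ell)}u+b^{(\ell)})_i>0$. Put
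\[
J_0(x):=I_d,\qquad J_{\ell+1}(x):=D_\ell(x^{(\ell)})W^{(\ell)}J_\ell(x).
\]
By \cite[Propositions~4.1 and~4.2]{GSTV}, the derivative of $\Phi$ equals $W^{(L)}J_L(x)$ almost everywhere, and
\begin{equation}\label{eq:lipgrad}
\lip(\Phi)\le\sup_{x\ne0}|W^{(L)}J_L(x)| .
\end{equation}
By \cite[Lemma~5.7]{GSTV}, for $N>d+2$ and any fixed parameters, the activation pattern $(D_\ell(x^{(\ell)}))_{\ell<L}$ takes at most
\begin{equation}\label{eq:patterns}
\Big(\frac{\ee N}{d+1}\Big)^{L(d+1)}\le(N/d)^{CLd}
\end{equation}
values as $x$ ranges over $\RR^d$. The last inequality uses \eqref{eq:width}.

For a nonempty set $\mathcal L\subset\RR^N$ of vectors of norm at most $\rho$, let $Z=\sup_{v\in\mathcal L}W^{(L)}v$, and let $\mathcal N(\mathcal L,\eps)$ be the Euclidean covering number. The inequalities of Sudakov and Dudley and Gaussian concentration \cite{LT,vershynin} state that, for $\eps,t>0$,
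\begin{equation}\label{eq:gauss}
\eps\sqrt{\ln\mathcal N(\mathcal L,\eps)}\lesssim\EE Z\lesssim\int_0^\infty\sqrt{\ln\mathcal N(\mathcal L,s)}\dd s,\qquad\PP\big(\pm(Z-\EE Z)>\rho t\big)\le\ee^{-t^2/2}.
\end{equation}
We also use the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}: the empirical law of $N$ independent samples has Kolmogorov distance more than $t$ from the true law with probability at most $2\ee^{-2Nt^2}$.

\subsection{The length map}

Let $\nu$ be a law on $\RR$, let $\beta\sim\nu$, and assume $\EE\beta_+^2<\infty$. With $F$ as in \eqref{eq:Gamma}, the \emph{length map} of $\nu$ is $f(q):=\sqrt{F(q^2)}$ for $q\ge0$. We put $B:=f(0)$ and, for $q>0$,
\[
\chi(q):=2\,\PP(qg+\beta>0),\qquad\kappa(q):=2\,\EE\big[g^2\one_{qg+\beta>0}\big],\qquad\psi(q):=\PP(|\beta|<q|g|).
\]
Note that $\chi,\kappa\le2$. The following elementary lemma is proved in Appendix~\ref{app:prelim}.

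\begin{lemma}\label{lem:scalar}
For every such law and all $q>0$, the following hold.
\begin{enumerate}
\item $F'(q^2)=\chi(q)$. The function $f$ is convex, and $0<f'(q)=q\chi(q)/f(q)\le1$. In particular, $\chi(q)\le f(q)/q$ and $B\le f(q)\le q+B$.
\item $f'(q)^2\le\kappa(q)\le4f(q)/q$ and $\kappa(q)-f'(q)^2\lesssim1-f'(q)^2$.
\item $\chi$, $\kappa$ and $\psi$ are $C$-Lipschitz functions of $\ln q$. The total variation of $\chi$ is at most $1$.
\item If $f(2B)>2B$, then $B>0$ and $\PP(|\beta|\le4B)\ge1/4$. If $\PP(|\beta|\le4q)\ge1/4$, then $\chi(q)\ge c_0:=\PP(g>4)/2$.
\end{enumerate}
\end{lemma}

Now consider laws $\nu_0,\dots,\nu_{L-1}$ of this kind, with associated quantities $f_j,B_j,\chi_j,\kappa_j,\psi_j$. An \emph{orbit} starting at layer $k$ is a sequence with $q_k>0$ and $q_{j+1}=f_j(q_j)$. It models the lengths of the hidden states. The squared components of a derivative orthogonal and parallel to the hidden state will be propagated by the nonnegative matrices
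\[
M_j:=\begin{pmatrix}\chi_j(q_j)&\kappa_j(q_j)-f_j'(q_j)^2\\0&f_j'(q_j)^2\end{pmatrix},\qquad M_{k,\ell}:=M_{\ell-1}\cdots M_k .
\]
Empty products are the identity. For $k\le m\le\ell$ put
\begin{equation}\label{eq:X}
a_m:=\prod_{j=k}^{m-1}f_j'(q_j)\le1,\qquad X_{m,\ell}:=\prod_{j=m}^{\ell-1}\chi_j(q_j)=\frac{q_\ell a_\ell}{q_ma_m}\le\frac{q_\ell}{q_m}.
\end{equation}
The diagonal entries of $M_{k,\ell}$ are $X_{k,\ell}$ and $a_\ell^2$. By Lemma~\ref{lem:scalar}(2), its upper right entry satisfies
\begin{equation}\label{eq:Y}
Y_{k,\ell}=\sum_{m=k}^{\ell-1}X_{m+1,\ell}\big(\kappa_m(q_m)-f_m'(q_m)^2\big)a_m^2\lesssim\sum_{m=k}^{\ell-1}X_{m+1,\ell}\,(a_m^2-a_{m+1}^2).
\end{equation}

The next lemma is the reason why i.i.d.\ biases cannot cause exponential growth. It assumes nothing about the sizes of the $B_j$, which can differ greatly between layers when the tails are heavy. Its second part says that derivatives become small when the hidden state shrinks a lot.

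\begin{lemma}\label{lem:products}
Suppose that $\dK(\nu_i,\nu_j)\le2\eta$ for all $i,j$, where $0<\eta\le L^{-2}$. Then, for every orbit and $k\le\ell\le L$:
\begin{enumerate}
\item $\|M_{k,\ell}\|_1\lesssim L$.
\item $\|M_{k,\ell}\|_1\lesssim L^4\big((q_\ell/\max_{k\le j\le\ell}q_j)^{1/2}+\eta^{1/4}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu$ be the law whose distribution function is the maximum of those of the $\nu_j$, and let $f,B,\chi$ belong to $\nu$. This law is stochastically smaller than each $\nu_j$ and within distance $2\eta$ of it. Hence $f\le f_j$ and $\chi_j\le\chi+4\eta$.

(1) Consider the nondecreasing function $\varphi(q)=q/(q+LB)\le1$. From $f(q)\le q+B$ we get
\[
\chi(q)\le\frac{f(q)}q\le\Big(1+\frac1L\Big)\frac{\varphi(f(q))}{\varphi(q)}.
\]
Since $q_{j+1}\ge f(q_j)\ge B$, we have $\varphi(q_{j+1})\ge1/(L+1)$, and therefore
\[
\chi_j(q_j)\le\Big(1+\frac1L+4\eta(L+1)\Big)\frac{\varphi(q_{j+1})}{\varphi(q_j)}.
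\]
For $m<\ell$, bound the first factor of $X_{m,\ell}$ by $2$ and telescope the others. This gives $X_{m,\ell}\lesssim1/\varphi(q_{m+1})\le L+1$. The claim now follows from \eqref{eq:Y}.

(2) Let $k'$ maximize $q_j$ on $[k,\ell]$, and let $\ell'$ minimize $q_j$ on $[k',\ell]$. By (1), $\|M_{k,\ell}\|_1\lesssim L^2\|M_{k',\ell'}\|_1$. It therefore suffices to prove the bound with $L^2$ in place of $L^4$ when $q_\ell\le q_j\le q_k$ for all $j\in[k,\ell]$. By (1) again, we may assume $q_\ell\le q_k/2$.

The function $\gamma(q)=q-f(q)$ is nondecreasing, so $q_j-q_{j+1}\le\gamma(q_j)\le\gamma(q_k)$. Summing over $j$ gives $\gamma(q_k)\ge q_k/(2L)$. Using $q_{j+1}\ge f(q_j)$, the bound $f'\le1$, and convexity, we find
\begin{align*}
\gamma(q_{j+1})&=\big(q_{j+1}-f(q_j)\big)+\big(f(q_j)-f(q_{j+1})\big)\\
&\ge f'(q_{j+1})\big(q_{j+1}-f(q_j)\big)+f'(q_{j+1})(q_j-q_{j+1})=f'(q_{j+1})\gamma(q_j).
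\end{align*}
Thus, for $k<m\le\ell$,
\[
\prod_{j=k+1}^{m-1}f'(q_j)\le\frac{\gamma(q_{m-1})}{\gamma(q_k)}\le\frac{2Lq_{m-1}}{q_k}.
\]
Next, $f_j'\le f'+4\eta^{1/4}$. Indeed, if $f_j(q)/q\ge\sqrt\eta$, then $f_j'(q)=q\chi_j(q)/f_j(q)\le f'(q)+4\sqrt\eta$. Otherwise, $f_j'(q)^2\le4\sqrt\eta$ by Lemma~\ref{lem:scalar}(2). All these derivatives lie in $[0,1]$, so
\[
a_m^2\le a_m\le2Lq_{m-1}/q_k+4L\eta^{1/4}.
\]
We also have $a_m^2\le f_{m-1}'(q_{m-1})^2\le4q_m/q_{m-1}$. The minimum of two numbers is at most their geometric mean, and hence
\[
a_m^2\lesssim\sqrt{Lq_m/q_k}+L\eta^{1/4}.
\]
This holds for $m=k$ too. Finally, $X_{m+1,\ell}\,\kappa_m(q_m)\le4q_\ell/q_m\le4$, so
\[
Y_{k,\ell}\le4\sum_{m=k}^{\ell-1}\frac{q_\ell}{q_m}a_m^2\lesssim L^{3/2}\sqrt{q_\ell/q_k}+L^2\eta^{1/4}.
\]
The diagonal entries $a_\ell^2$ and $X_{k,\ell}\le q_\ell/q_k$ obey the same bound.
\end{proof}

When all the laws are equal, the whole matrix $M_{0,L}$ is controlled by $\Gamma_L$.

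\begin{lemma}\label{lem:equal}
Let $\nu_j=\nu$ for all $j$, and define $\Gamma_L$ from $\nu$ by \eqref{eq:Gamma}.
\begin{enumerate}
\item $1\le\Gamma_L\le2L$.
\item $\|M_{0,L}\|_1\lesssim\Gamma_L$ for every orbit.
\item If $\Gamma_L>4$, there is $r>0$ such that
\begin{equation}\label{eq:radius}
r\ge B,\qquad f(r)\ge r,\qquad\PP(|\beta|\le4r)\ge\tfrac14,\qquad(F^{\circ L})'(r^2)\ge\tfrac{c_0}4\,\Gamma_L .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Every orbit is monotone because $f$ is increasing. By the chain rule,
\begin{equation}\label{eq:shift}
(F^{\circ L})'(q_0^2)=\chi(q_0)X_{1,L},\qquad(F^{\circ L})'(q_1^2)=\chi(q_L)X_{1,L}.
\end{equation}

(1) We have $q_L\le q_1+(L-1)B\le Lq_1$, so $X_{1,L}\le L$ by \eqref{eq:X}. As $q\to\infty$, we have $f(q)\to\infty$ and $\chi(q)\to1$, which gives $\Gamma_L\ge1$.

(2) It suffices to bound $M_{1,L}$, since $\|M_0\|_1\le2$. If $f(2B)\le2B$, then $f(q)\le\max\{q,2B\}$ for all $q$. For $m\ge1$ we have $q_m\ge B$, so $q_L\le2q_m$ and $X_{m,L}\le2$. The last bound also holds if the orbit is nonincreasing. In both cases, \eqref{eq:Y} gives $\|M_{1,L}\|_1\lesssim1$.

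In the remaining case the orbit increases, and $\chi\ge c_0$ on $[B,\infty)$ by Lemma~\ref{lem:scalar}(4). Use \eqref{eq:X} with $k=1$. For $m\ge1$,
\[
X_{m+1,L}=\frac{q_1X_{1,L}}{\chi(q_m)q_ma_m}\le\frac{X_{1,L}}{c_0a_m}.
\]
Hence $Y_{1,L}\lesssim X_{1,L}\sum_m(a_m-a_{m+1})\le X_{1,L}$. By \eqref{eq:shift}, $X_{1,L}\le\Gamma_L/c_0$.

(3) We have just seen that $f(2B)\le2B$ implies $X_{1,L}\le2$, and so $\Gamma_L\le4$. Thus $f(2B)>2B$. Choose $q_0$ with $X_{0,L}\ge\Gamma_L/2>1$. By \eqref{eq:X}, its orbit increases. By \eqref{eq:shift} and Lemma~\ref{lem:scalar}(4), $r=q_1$ satisfies \eqref{eq:radius}.
\end{proof}

\subsection{Uniform estimates for a single layer}

Fix the biases. Let $\widehat\nu_\ell$ be the empirical law of the $N$ entries of $\sqrt{N/2}\,b^{(\ell)}$, and put
\[
\eta_0:=(d/N)^{1/4}.
\]
For $x,x'\in\RR^d$, let $E_\ell(x,x')$ be the span of $x^{(\ell)}$, $x'^{(\ell)}$ and the ranges of $J_\ell(x)$ and $J_\ell(x')$. When the layer $\ell$ is fixed, we omit it from $W,b,A,D$. We write $w$ for an independent standard Gaussian vector of the appropriate dimension. The next lemma is proved in Appendix~\ref{app:prelim}.

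\begin{lemma}\label{lem:good}
For fixed biases, there is an event $\mathcal G$ of probability at least $1-\exp(-c\sqrt{Nd})$, determined by $W^{(0)},\dots,W^{(L-1)}$, on which the following holds. For all $\ell<L$, all $x,x'\in\RR^d$ and all $u,u',v,v'\in E_\ell(x,x')$, with $\beta\sim\widehat\nu_\ell$,
\begin{gather}
\Big|\langle D(u)Wv,D(u')Wv'\rangle-2\,\EE_{w,\beta}\big[\langle w,v\rangle\langle w,v'\rangle\one_{\beta>\max\{-\langle w,u\rangle,-\langle w,u'\rangle\}}\big]\Big|\le\eta_0|v||v'|,\label{eq:wdc}\\
|\langle Wv,b_+\rangle|\le\eta_0|v||b_+|.\label{eq:cross}
\end{gather}
\end{lemma}

Let $\eta_0\le\eta\le c$, with $c$ small. We call laws $\nu_0,\dots,\nu_{L-1}$ an \emph{$\eta$-model} of the biases if, for all $\ell<L$,
\[
B_\ell<\infty,\qquad\dK(\nu_\ell,\widehat\nu_\ell)\le\eta,\qquad\big||b_+^{(\ell)}|^2-B_\ell^2\big|\le\eta B_\ell^2 .
\]
The empirical laws themselves are always an $\eta$-model. For $u\ne0$ put
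\[
y_u(v):=\big(|v|^2-\langle v,\hat u\rangle^2,\ \langle v,\hat u\rangle^2\big)^T .
\]

\begin{lemma}\label{lem:layer}
Suppose that $\mathcal G$ holds, and let $f,B,\chi,\kappa,\psi$ and $\beta$ belong to the law $\nu_\ell$ of an $\eta$-model. Let $u,u',v\in E_\ell(x,x')$ with $u,u'\neq0$, and put $q=|u|$.
\begin{enumerate}
\item $|D(u)Wv|^2=(\chi(q),\kappa(q))\,y_u(v)+O(\eta|v|^2)$. Moreover, $|D(u)Wv|\le2|v|$, and $A$ is $2$-Lipschitz on $E_\ell(x,x')$.
\item $\langle D(u)Wv,A(u)\rangle=\chi(q)\langle u,v\rangle+O(\eta(q+B)|v|)$.
\item $|A(u)|=f(q)+O(\sqrt\eta\,(q+B))$ and $B\le2(q+|A(u)|)$. This also holds for $u=0$.
\item $|(D(u)-D(u'))Wv|\lesssim\big[\big(\angle(u,u')+|\psi(|u|)-\psi(|u'|)|\big)^{1/4}+\sqrt\eta\,\big]|v|$.
\item If $|u'|=q$, then $\langle A(u),A(u')\rangle=2\,\EE\big[(\langle w,u\rangle+\beta)_+(\langle w,u'\rangle+\beta)_+\big]+O(\eta(q+B)^2)$.
\end{enumerate}
\end{lemma}

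\begin{proof}
Conditioning on $w$ shows that \eqref{eq:wdc} holds for $\beta\sim\nu_\ell$, with $3\eta$ in place of $\eta_0$. We use it together with the identity
\begin{equation}\label{eq:ftc}
A(u)-A(u')=\int_0^1D\big(u'+t(u-u')\big)W(u-u')\dd t,
\end{equation}
which is valid for all $u,u'$, and with its scalar analogue for $(\langle w,u\rangle+\beta)_+$.

(1) Take $u'=u$ and $v'=v$ in \eqref{eq:wdc}, and split $v$ into its parts orthogonal and parallel to $u$. The bound $|D(u)Wv|\le2|v|$ follows from \eqref{eq:wdc} even for $u=0$. Then \eqref{eq:ftc} gives the Lipschitz bound.

(2) The left side equals $\langle Wv,A(u)\rangle=\langle Wv,b_+\rangle+\int_0^1\langle D(tu)Wv,D(tu)Wu\rangle\dd t$. By \eqref{eq:wdc} and \eqref{eq:cross}, this is $2\,\EE[\langle w,v\rangle(\langle w,u\rangle+\beta)_+]$ up to the stated error. Gaussian integration by parts turns the expectation into $\chi(q)\langle u,v\rangle$.

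(3) By (2) and Lemma~\ref{lem:scalar}(1),
\begin{equation}\label{eq:square}
|A(u)|^2=|b_+|^2+2\int_0^1\langle D(tu)Wu,A(tu)\rangle\dd t=f(q)^2+O(\eta(q+B)^2).
\end{equation}
This gives the first claim. The second follows because $B\le f(q)$ and $\eta$ is small.

(4) Let $p$ be the probability that exactly one of $\langle w,u\rangle+\beta$ and $\langle w,u'\rangle+\beta$ is positive. By \eqref{eq:wdc} and Cauchy--Schwarz, the square of the left side is $O((\sqrt p+\eta)|v|^2)$. For standard Gaussians $g,g'$ with correlation $\cos\theta$, the classical formula for the derivative of a bivariate normal probability in the correlation \cite{plackett} gives
\begin{equation}\label{eq:plackett}
\PP(g>t\ge g')=\frac1{2\pi}\int_0^\theta\exp\Big(-\frac{t^2}{1+\cos s}\Big)\dd s\qquad(t\in\RR,\ 0\le\theta\le\pi).
\end{equation}
So rotating $u$ to the direction of $u'$ contributes at most $\angle(u,u')/\pi$ to $p$. Changing the length afterwards changes the sign only if $|\beta|$ lies between $|u||g'|$ and $|u'||g'|$, where $g'=\langle w,\hat u'\rangle$. This has probability $|\psi(|u|)-\psi(|u'|)|$.

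(5) Square \eqref{eq:ftc} and apply \eqref{eq:wdc} under the double integral. This gives
\[
|A(u)-A(u')|^2=2\,\EE\big((\langle w,u\rangle+\beta)_+-(\langle w,u'\rangle+\beta)_+\big)^2+O(\eta q^2).
\]
Now use \eqref{eq:square} and polarization.
\end{proof}

\section{Proof of the upper bounds}\label{sec:upper}

By \eqref{eq:lipgrad} and \eqref{eq:gauss}, we need to bound the radius and the covering numbers of the set of Jacobians. The constants $C_1,C_2,c_*,C_*$ are fixed in this order, with $c_*$ small and the others large. Put $\eps_*:=(d/N)^{c_*}$.

\begin{proposition}\label{prop:chaining}
Let $\mathcal J$ be a fixed set of at most $(N/d)^{CLd}$ matrices in $\RR^{N\times d}$ of norm at most $\rho$, where $\rho\ge1$. Let $\Theta\ge2$. Suppose that, for every $\eps\in[\eps_*,1]$, the set $\mathcal J$ is a union of at most $(\Theta/\eps)^{Cd}$ sets of diameter at most $\eps$. Then
\[
\max_{J\in\mathcal J}|W^{(L)}J|\lesssim\rho\sqrt{d\ln\Theta}
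\]
holds in expectation and with probability at least $1-\Theta^{-d}$.
\end{proposition}

\begin{proof}
Let $\mathcal L=\{Jz:J\in\mathcal J,\ |z|\le1\}$. For $\eps\le1$, the unit ball has an $\eps$-net of size at most $(3/\eps)^d$. Hence $\mathcal N(\mathcal L,2\rho\eps)$ is at most $(\Theta/\eps)^{Cd}(3/\eps)^d$ for $\eps\ge\eps_*$, and at most $(N/d)^{CLd}(3/\eps)^d$ for $\eps<\eps_*$. Dudley's integral is therefore at most
\[
C\rho\big(\sqrt{d\ln\Theta}+\eps_*\sqrt{Ld\ln(N/d)}\big).
\]
By \eqref{eq:width}, the second term in the parentheses is at most $\sqrt d$. Now apply \eqref{eq:gauss}.
\end{proof}

\subsection{Comparison with the length map}

In this subsection we make the following hypothesis.
\begin{itemize}
\item[(H)] The event $\mathcal G$ holds. The numbers $\Lambda\ge1$ and $R\ge C_1(L\Lambda)^{10}$ satisfy $\eta:=R^{-20}\ge\eta_0$. The laws $\nu_\ell$ form an $\eta$-model, and $\|M_{k,\ell}\|_1\le\Lambda$ for all orbits and all $k\le\ell\le L$.
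\end{itemize}
The two lemmas below are deterministic consequences of Lemma~\ref{lem:layer}. They therefore also apply to the first $m\le L$ layers, with $m$ in place of $L$ in (H).

For an input $x$ and a layer $k$ with $x^{(k)}\ne0$, define
\[
\tau=\tau(x,k):=\min\Big\{\ell\in(k,L]:\ |x^{(\ell)}|<R^{-1}\max_{k\le j\le\ell}|x^{(j)}|\Big\},
\]
with $\min\varnothing=\infty$. We call $x\ne0$ \emph{regular} if $\tau(x,0)=\infty$.

\begin{lemma}\label{lem:track}
Assume \textup{(H)} and $x^{(k)}\neq0$, and consider the orbit with $q_k=|x^{(k)}|$. Let $k\le\ell\le L$.
\begin{enumerate}
\item $\big||x^{(\ell)}|-q_\ell\big|\le R^{-9}\max_{k\le j\le\ell}|x^{(j)}|$. For $\ell<\tau$, this is at most $R^{-8}|x^{(\ell)}|$.
\item If $\ell<L$, $\ell+1<\tau$ and $v\in E_\ell(x,x')$ for some $x'$, then
\[
y_{x^{(\ell+1)}}\big(D_\ell(x^{(\ell)})W^{(\ell)}v\big)=M_\ell\,y_{x^{(\ell)}}(v)+O(R^{-7}|v|^2).
\]
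\item If $\ell\le\tau$, then $\|J_\ell(x)\|^2\le(\|M_{k,\ell}\|_1+R^{-6})\,\|J_k(x)\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Each $f_j$ is $1$-Lipschitz. By Lemma~\ref{lem:layer}(3), layer $j$ therefore increases the error by at most $CR^{-10}(|x^{(j)}|+|x^{(j+1)}|)$. Sum over $j$ and use $R\ge CL$.

(2) Write $u=x^{(\ell)}$ and $v^*=D(u)Wv$. For $\ell<\tau$, part (1) and Lemmas~\ref{lem:scalar}(3) and~\ref{lem:layer}(1) give
\begin{equation}\label{eq:normstep}
|v^*|^2=(1,1)\,M_\ell\,y_u(v)+O(R^{-8}|v|^2),
\end{equation}
because the column sums of $M_\ell$ are $\chi_\ell(q_\ell)$ and $\kappa_\ell(q_\ell)$. If $\ell+1<\tau$, then also $|u|+B_\ell\lesssim R|A(u)|$. Lemma~\ref{lem:layer}(2) and part (1) then give
\[
\frac{\langle v^*,A(u)\rangle}{|A(u)|}=\frac{\chi_\ell(q_\ell)q_\ell}{q_{\ell+1}}\langle v,\hat u\rangle+O(R^{-7}|v|)=f_\ell'(q_\ell)\langle v,\hat u\rangle+O(R^{-7}|v|).
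\]
Squaring proves the claim for the second coordinate. Subtracting from \eqref{eq:normstep} proves it for the first.

(3) Put $v_j=J_j(x)z$ for $z\in\RR^d$. Iterate (2), using \eqref{eq:normstep} in the last step. Each error is amplified by at most $\Lambda$. Thus, for $k\le i\le\ell$,
\[
|v_i|^2\le\|M_{k,i}\|_1|v_k|^2+CL\Lambda R^{-7}\max_{k\le j\le\ell}|v_j|^2 .
\]
It follows that the maximum is at most $2\Lambda|v_k|^2$. The last term is then at most $R^{-6}|v_k|^2$.
\end{proof}

A network with biases is not homogeneous, so a covering argument has to handle inputs of all lengths. We do this by discretizing bounded monotone functions of the length. The number of classes then does not depend on the sizes of the biases.

\begin{lemma}\label{lem:classes}
Assume \textup{(H)}. The regular inputs can be divided into at most $R^{Cd}$ classes such that $\|J_L(x)-J_L(x')\|\le R^{-1/2}$ whenever $x$ and $x'$ lie in the same class.
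\end{lemma}

\begin{proof}
\emph{Step 1: The classes.} Put $\overline\psi_\ell(q)=\int_0^1\psi_\ell(tq)\dd t$ and $\omega_\ell(q)=q/(q+B_\ell)$. Let $q_\ell(r)$ be the orbit with $q_0=r$. The function
\[
\Psi(r):=\sum_{\ell<L}(\psi_\ell+\overline\psi_\ell+\omega_\ell)(q_\ell(r))
\]
is a sum of $3L$ nondecreasing functions with values in $[0,1]$. Divide $[0,3L]$ into intervals of length at most $R^{-32}$, and divide the unit sphere into at most $(CR^8)^d$ sets of angular diameter at most $R^{-8}$. Classify $x$ by the interval containing $\Psi(|x|)$ and the set containing $\hat x$. This gives at most $R^{Cd}$ classes. Within a class, each of the $3L$ summands varies by at most $R^{-32}$.

Fix regular $x,x'$ in one class, with orbits $q_\ell,q_\ell'$, and put $\theta_\ell=\angle(x^{(\ell)},x'^{(\ell)})$. By Lemma~\ref{lem:track}(1), $q_k\le2Rq_\ell$ for $k\le\ell$, and likewise for $q'$.

\emph{Step 2: The angles stay small.} We prove by induction that $\theta_\ell\le R^{-6}$. Write $u=x^{(\ell)}$, $u'=x'^{(\ell)}$, $q=q_\ell$ and $q'=q'_\ell$, and omit the index $\ell$ elsewhere. We follow the direction of the image under $A$ along the chain
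\[
u\ \longrightarrow\ q\hat u\ \longrightarrow\ q\hat u'\ \longrightarrow\ q'\hat u'\ \longrightarrow\ u' .
\]
In the first step, $|A(u)-A(q\hat u)|\le2R^{-8}|u|\le2R^{-7}|A(u)|$. So the direction changes by an angle $O(R^{-7})$. The same holds in the last step.

In the second step we move along the circular arc of length $q\theta_\ell$, whose tangent is orthogonal to the position vector. By Lemma~\ref{lem:layer}(1) and $\chi(q)\le q_{\ell+1}/q$, the image of the arc has length at most $q\theta_\ell(q_{\ell+1}/q+C\eta)^{1/2}$. By Lemma~\ref{lem:layer}(3), all points of the image have norm at least $(1-CR^{-9})q_{\ell+1}$. The direction therefore changes by at most $(1+CR^{-9})\sqrt{q_\ell/q_{\ell+1}}\,\theta_\ell$.

For the third step, \eqref{eq:ftc} gives, for $s>0$,
\[
\frac{A(s\hat u')}{s+B}=(1-\omega(s))\frac{b_+}B+\omega(s)S(s),\qquad S(s):=\int_0^1D(ts\hat u')W\hat u'\dd t .
\]
If $B=0$, then $b_+=0$ and the first term is omitted. Both $b_+/B$ and $S(s)$ have norm at most $2$. By Lemma~\ref{lem:layer}(4), Jensen's inequality and the monotonicity of $\psi$,
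\[
|S(q)-S(q')|\lesssim|\overline\psi(q)-\overline\psi(q')|^{1/4}+\sqrt\eta\lesssim R^{-8}.
\]
So the vectors $A(s\hat u')/(s+B)$ for $s=q$ and $s=q'$ differ by $O(R^{-8})$. The first has norm at least $c/R$, by Lemma~\ref{lem:layer}(3). Their angle is thus $O(R^{-7})$.

Adding the four contributions yields
\[
\theta_{\ell+1}\le(1+CR^{-9})\sqrt{q_\ell/q_{\ell+1}}\;\theta_\ell+CR^{-7}.
\]
Over any range of layers, the product of the square roots telescopes to at most $\sqrt{2R}$. Since $\theta_0\le R^{-8}$, we get $\theta_{\ell+1}\le CLR^{-13/2}\le R^{-6}$.

\emph{Step 3: The Jacobians are close.} By Lemmas~\ref{lem:scalar}(3) and~\ref{lem:track}(1), $|\psi(|u|)-\psi(|u'|)|\lesssim R^{-8}$. Hence Lemma~\ref{lem:layer}(4) gives $|(D(u)-D(u'))Wv|\lesssim R^{-3/2}|v|$ for $v\in E_\ell(x,x')$. For a unit vector $z$, put $e_\ell=(J_\ell(x)-J_\ell(x'))z$. Then $e_0=0$ and
\begin{equation}\label{eq:difference}
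e_{\ell+1}=D(u)We_\ell+(D(u)-D(u'))WJ_\ell(x')z .
\end{equation}
By Lemma~\ref{lem:track}(3), both $e_\ell$ and $J_\ell(x')z$ have norm $O(\sqrt\Lambda)$. Lemma~\ref{lem:track}(2) therefore gives
\[
y_{x^{(\ell+1)}}(e_{\ell+1})=M_\ell\,y_{x^{(\ell)}}(e_\ell)+O(\Lambda R^{-3/2}).
\]
Iterating, we obtain $|e_L|^2\le CL\Lambda^2R^{-3/2}\le R^{-1}$.
\end{proof}

\subsection{Identically distributed biases}\label{sec:upper-iid}

Under Assumption~\ref{ass:2}, let $\nu$ be the law $\mathcal D$ scaled by $\sqrt{N/2}$. Let $\mathcal B$ be the event that $\dK(\widehat\nu_\ell,\nu)\le\eta_0$ for all $\ell<L$. By the Dvoretzky--Kiefer--Wolfowitz inequality, Lemma~\ref{lem:good} and \eqref{eq:width},
\begin{equation}\label{eq:bad}
\PP\big((\mathcal B\cap\mathcal G)^c\big)\le\exp(-c\sqrt{Nd})\le\tfrac12(\ee L)^{-d}.
\end{equation}
Moreover, $\EE[\lip(\Phi)^2]\le\prod_{\ell\le L}\EE\|W^{(\ell)}\|^2\le C^LN$. By Cauchy--Schwarz and \eqref{eq:width}, an event of probability at most $\exp(-c\sqrt{Nd})$ contributes at most $1$ to $\EE[\lip(\Phi)]$. This last observation holds for arbitrary biases. We put $R_L:=C_2L^{20}$.

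\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Fix hidden weights and biases in $\mathcal B\cap\mathcal G$, and use the empirical laws as the model. By Lemma~\ref{lem:products}(1), hypothesis (H) holds with $\Lambda=CL$ for every $R\ge R_L$ with $R^{-20}\ge\eta_0$.

We first show that
\begin{equation}\label{eq:irregular}
\|J_L(x)\|\le R^{-1/8}\qquad\text{if $x\ne0$ is not regular.}
\end{equation}
Suppose that $x^{(k)}\ne0$ and $\tau=\tau(x,k)\le L$. By Lemma~\ref{lem:track}(1), the orbit starting at $|x^{(k)}|$ satisfies $q_\tau\le4R^{-1}\max_{k\le j\le\tau}q_j$. Lemmas~\ref{lem:products}(2) and~\ref{lem:track}(3) give
\[
\|J_\tau(x)\|^2\le CL^4R^{-1/2}\|J_k(x)\|^2,
\]
and the factor on the right is at most $1$. Apply this with $k=0$, and then repeatedly with $k$ replaced by $\tau$. If we reach a zero hidden state, then $J_L(x)=0$. Otherwise we reach a layer $k$ with $\tau(x,k)=\infty$. The remaining layers then multiply the squared norm by at most $\Lambda+1$. In total, $\|J_L(x)\|^2\le CL^5R^{-1/2}\le R^{-1/4}$, which proves \eqref{eq:irregular}.

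Let $\mathcal J=\{J_L(x):x\ne0\}$. Its cardinality is bounded by \eqref{eq:patterns}. Taking $R=R_L$ in \eqref{eq:irregular} and Lemma~\ref{lem:track}(3), we obtain
\begin{equation}\label{eq:rho}
\max_{J\in\mathcal J}\|J\|^2\le1+\sup_{q_0>0}\|M_{0,L}\|_1\lesssim L .
\end{equation}
For $\eps\in[\eps_*,1]$, take $R=\max\{R_L,(2/\eps)^8\}$. Our choice of $c_*$ and $C_*$ ensures $R^{-20}\ge\eta_0$. By Lemma~\ref{lem:classes} and \eqref{eq:irregular}, $\mathcal J$ is a union of at most $(\ee L/\eps)^{Cd}$ sets of diameter at most $\eps$.

The matrix $W^{(L)}$ is independent of the parameters that we fixed. Proposition~\ref{prop:chaining} with $\Theta=\ee L$ and $\rho=C\sqrt L$, together with \eqref{eq:lipgrad} and \eqref{eq:bad}, proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(1)]
Choose the constant in the definition of $\delta$ so that $(2L)^{-C}\le R_L^{-20}$. Let $\mathcal B'$ be the complement of the event in that definition. On $\mathcal B\cap\mathcal B'\cap\mathcal G$, hypothesis (H) holds with $R=R_L$ for the model $\nu_\ell=\nu$. The proof of the first inequality in \eqref{eq:rho} applies to this model as well. By Lemma~\ref{lem:equal}, it gives $\max_{J\in\mathcal J}\|J\|^2\lesssim\Gamma_L$. The covering estimate obtained from the empirical laws remains valid. Hence Proposition~\ref{prop:chaining} applies with $\Theta=\ee L$ and $\rho=C\sqrt{\Gamma_L}$.
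\end{proof}

\subsection{Arbitrary biases}\label{sec:upper-arb}

Here the idea is that a Jacobian can have size comparable to $2^{L/2}$ only if the hidden state grows quickly. In that case the later activation patterns hardly depend on the input.

\begin{proof}[Proof of Theorem~\ref{thm:arbitrary}(1)]
Fix the biases and hidden weights in $\mathcal G$, and use Lemma~\ref{lem:layer} with the empirical laws and $\eta=\eta_0$. Put $\bar J_\ell=2^{-\ell/2}J_\ell$. If $x^{(\ell)}\ne0$, then
\[
\|\bar J_{\ell+1}(x)\|^2\le\lambda_\ell\|\bar J_\ell(x)\|^2,\qquad\lambda_\ell:=\tfrac12\max\{\chi_\ell,\kappa_\ell\}(|x^{(\ell)}|)+C\eta_0\le1+C\eta_0 .
\]
By \eqref{eq:width}, $(1+C\eta_0)^L\le2$, so $\|\bar J_\ell(x)\|^2\le2$ for all $x\ne0$. We show that, for $\eps\in[\eps_*,1]$, the set $\{\bar J_L(x):x\neq0\}$ is a union of at most $(2/\eps)^{Cd}$ sets of diameter at most $\eps$. Proposition~\ref{prop:chaining} with $\Theta=\ee$ and $\rho=\sqrt2$ then finishes the proof, since $\mathcal G^c$ is negligible as in Section~\ref{sec:upper-iid}.

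The matrices of norm at most $\eps/2$ form one such set. So consider $x$ in
\[
U:=\{x\ne0:\|\bar J_L(x)\|>\eps/2\}.
\]
All its hidden states are nonzero, and every subproduct of $\lambda_0\cdots\lambda_{L-1}$ is at least $\eps^2/8$.

Put $s_\ell=|x^{(\ell+1)}|/|x^{(\ell)}|$. Suppose that $s_\ell\le4$, and write $q=|x^{(\ell)}|$. By Lemma~\ref{lem:layer}(3), $B_\ell\le10q$, so $\PP(\beta\le10q)\ge1/2$ for $\beta\sim\widehat\nu_\ell$. Considering the event $\{\beta\le10q,\ g<-10\}$ gives $\lambda_\ell\le1-c$. Lemmas~\ref{lem:scalar} and~\ref{lem:layer}(3) also give $\lambda_\ell\le2s_\ell+C\sqrt{\eta_0}$. Since $\lambda_\ell\ge\eps_*^2/8\ge2C\sqrt{\eta_0}$, it follows that $\lambda_\ell\le4s_\ell$. A weighted geometric mean of the two bounds gives $\lambda_\ell\le(s_\ell/4)^{c'}$ for a small absolute constant $c'>0$.

Multiplying over all layers with $s_\ell\le4$, we find that $\prod_\ell\min\{1,s_\ell/4\}\ge1/\Pi$, where $\Pi:=(8/\eps^2)^{1/c'}$. Consequently,
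\begin{equation}\label{eq:growth}
|x^{(\ell)}|\ge4^{\ell-k}|x^{(k)}|/\Pi\qquad(x\in U,\ k\le\ell\le L).
\end{equation}

Let $m=\min\{L,\lceil C\ln(2/\eps)\rceil\}$ with $C$ large, and take $x,x'\in U$ with $|x'|\le|x|$. By Lemma~\ref{lem:layer}(1) and \eqref{eq:growth},
\[
|x^{(\ell)}-x'^{(\ell)}|\le2^{\ell+1}|x|\le2^{1-\ell}\,\Pi\,|x^{(\ell)}| .
\]
For $m\le\ell<L$, the angle between these two states and the logarithm of the ratio of their lengths are therefore $O(2^{-\ell}\Pi)$. Now \eqref{eq:difference}, Lemma~\ref{lem:scalar}(3) and Lemma~\ref{lem:layer}(1),(4) yield
\begin{align*}
\|\bar J_L(x)-\bar J_L(x')\|&\le2\|\bar J_m(x)-\bar J_m(x')\|+C\sum_{\ell=m}^{L-1}\big((2^{-\ell}\Pi)^{1/4}+\sqrt{\eta_0}\big)\\
&\le2\|J_m(x)-J_m(x')\|+\eps/2 .
\end{align*}
Apply Lemma~\ref{lem:classes} to the first $m$ layers, with $\Lambda=2^m$ and
\[
R=\max\{C_1(m2^m)^{10},\ \Pi,\ 16/\eps^2\}\le(2/\eps)^C .
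\]
Our choice of $c_*$ and $C_*$ ensures $R^{-20}\ge\eta_0$. By \eqref{eq:growth}, every $x\in U$ is regular for these layers. So $U$ splits into at most $(2/\eps)^{Cd}$ classes, on each of which $\|J_m(x)-J_m(x')\|\le\eps/4$. This is the required covering.
\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}

\subsection{Identically distributed biases}\label{sec:lower-iid}

We work on a sphere whose radius nearly attains the supremum in \eqref{eq:Gamma}. Positive biases push different inputs towards a common direction. We must show that, in spite of this, the sphere carries $(\ee L)^{cd}$ well separated difference quotients.

\begin{proposition}\label{prop:lower}
Let $d\ge3$. Fix hidden weights and biases such that \textup{(H)} holds with $R=R_L$ and with equal laws $\nu_\ell=\nu$. Let $r>0$ satisfy \eqref{eq:radius}, and put $Q=(F^{\circ L})'(r^2)$. Then, with respect to $W^{(L)}$, the bound $\lip(\Phi)\gtrsim\sqrt{Qd\ln(\ee L)}$ holds in expectation and with probability at least $1-(\ee L)^{-cd}$.
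\end{proposition}

\begin{proof}
Consider the orbit with $q_0=r$. It is nondecreasing, and $\chi(q_\ell)\ge c_0$ for all $\ell$. Note also that $Q\gtrsim1$ and $q_L\le(L+1)r$.

\emph{Step 1: Small angles do not contract too quickly.} Let $a_\ell$ be as in \eqref{eq:X} with $k=0$. Put
\[
\vartheta_\ell:=\sqrt{ra_\ell/q_\ell},\qquad S:=\sum_{\ell<L}a_\ell\ge1 .
\]
By convexity, $q_{\ell+1}-q_\ell\le f'(q_\ell)(q_\ell-q_{\ell-1})$. Moreover, $q_1-q_0\le B\le r$ and $a_1=r\chi(r)/f(r)\ge c_0/2$. Hence $q_{\ell+1}-q_\ell\le ra_{\ell+1}/a_1\lesssim ra_\ell$, and so $q_L\lesssim rS$. As $a_\ell$ is nonincreasing,
\[
1\lesssim Q=q_La_L/r\lesssim Sa_L\le S^2/L .
\]
Since $\vartheta_\ell\gtrsim\sqrt{a_\ell/S}\ge a_\ell/\sqrt S$, we conclude that
\begin{equation}\label{eq:theta}
\sum_{\ell<L}\vartheta_\ell\gtrsim\sqrt S\gtrsim L^{1/4}.
\end{equation}
We also record that $\vartheta_L^2=r^2Q/q_L^2\gtrsim L^{-2}$.

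\emph{Step 2: The correlation maps.} For standard Gaussians $g,g'$ with correlation $t$, independent of $\beta\sim\nu$, put
\[
T_\ell(t):=2q_{\ell+1}^{-2}\,\EE\big[(q_\ell g+\beta)_+(q_\ell g'+\beta)_+\big],\qquad K_\ell:=T_{\ell-1}\circ\dots\circ T_0 .
\]
Then $T_\ell$ maps $[-1,1]$ into $[0,1]$ and fixes $1$. Gaussian integration by parts gives
\[
T_\ell'(t)=2(q_\ell/q_{\ell+1})^2\,\PP(q_\ell g+\beta>0,\ q_\ell g'+\beta>0).
\]
In particular, $T_\ell'(1)=f'(q_\ell)q_\ell/q_{\ell+1}\le1$ and $K_\ell'(1)=\vartheta_\ell^2$. By \eqref{eq:plackett}, for $\theta\in[0,\pi]$,
\begin{equation}\label{eq:loss}
\frac{T_\ell'(\cos\theta)}{T_\ell'(1)}=1-\frac1{\pi\chi(q_\ell)}\,\EE\int_0^\theta\exp\Big(-\frac{\beta^2}{q_\ell^2(1+\cos s)}\Big)\dd s\ \in\ [1-C\theta,\,1-c\theta].
\end{equation}
For the upper bound we restricted to $s\le\theta/2$ and $|\beta|\le4r$. Thus all $T_\ell$ and $K_\ell$ are nondecreasing, convex and $1$-Lipschitz.

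Put $H(t)=K_L'(t)/\vartheta_L^2$ and $\theta_\ell=\arccos K_\ell(t)$. Then $H(t)$ is the product of the ratios \eqref{eq:loss} at the angles $\theta_\ell$, and each ratio lies in $[0,1]$. Since $K_\ell(t)\ge t$, we have $\theta_\ell\le\theta_0$, and so
\begin{equation}\label{eq:Hlow}
H(t)\ge1-CL\arccos t .
\end{equation}
Suppose next that $H(t)>1/2$. Then $K_\ell'(t)\ge\vartheta_\ell^2/2$ for all $\ell\le L$. By convexity,
\[
\theta_\ell^2/2\ge1-K_\ell(t)\ge(1-t)\vartheta_\ell^2/2 .
\]
Now \eqref{eq:theta} and \eqref{eq:loss} give $H(t)\le\exp(-c\sqrt{1-t}\,L^{1/4})$. Hence there is an absolute constant $c_1\in(0,1/2]$ such that
\begin{equation}\label{eq:Hup}
H(t)\le1-c_1\qquad\text{whenever }1-t\ge L^{-1/2}/16 .
\end{equation}

\emph{Step 3: Passing to the network.} Let $|x|=|x'|=r$. Since the orbit is nondecreasing, Lemma~\ref{lem:track}(1) shows that both $\ell$-th hidden states have length $(1+O(R^{-9}))q_\ell$. Let $t_\ell$ be the cosine of their angle. Rescale both states to length $q_\ell$ and apply Lemma~\ref{lem:layer}(1),(5). As $B\le q_\ell\le q_{\ell+1}$, this gives $t_{\ell+1}=T_\ell(t_\ell)+O(R^{-9})$. Each $T_\ell$ is $1$-Lipschitz, so
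\begin{equation}\label{eq:kernel}
q_L^{-2}\langle x^{(L)},x'^{(L)}\rangle=K_L\big(\langle x,x'\rangle/r^2\big)+O(LR^{-9}).
\end{equation}

\emph{Step 4: Separated difference quotients.} Fix a unit vector $z$ and put $\sigma=L^{-1/4}/2$. By a volume argument, the unit ball of $\RR^{d-2}$ contains $n\ge\sigma^{-(d-2)}$ points with pairwise distances at least $\sigma$. Lifting them to a hemisphere gives unit vectors $z_1,\dots,z_n\in z^\perp$ with
\[
1-\langle z_i,z_j\rangle\ge L^{-1/2}/8\quad(i\ne j),\qquad\ln n\gtrsim d\ln(\ee L).
\]
Let $h=c/L$ with $c$ small, and define
\[
x_{i,\pm}:=r\big(\sqrt{1-h^2}\,z_i\pm hz\big),\qquad V_i:=\frac{x_{i,+}^{(L)}-x_{i,-}^{(L)}}{2hr}.
\]
Then $\lip(\Phi)\ge\max_iW^{(L)}V_i$. Put $t_{ij}=(1-h^2)\langle z_i,z_j\rangle$. By \eqref{eq:kernel} and $Q=q_L^2\vartheta_L^2/r^2$,
\[
\frac{\langle V_i,V_j\rangle}Q=\frac1{2h^2}\int_{t_{ij}-h^2}^{t_{ij}+h^2}H(t)\dd t+O\Big(\frac{LR^{-9}}{h^2\vartheta_L^2}\Big).
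\]
The error is $O(L^5R^{-9})$, which is at most $c_1/8$ if $C_2$ is large. For $i=j$, the interval of integration is $[1-2h^2,1]$. By \eqref{eq:Hlow} and the choice of $h$, the average of $H$ then lies in $[1-c_1/4,1]$. For $i\ne j$, we have
\[
1-(t_{ij}+h^2)=(1-h^2)(1-\langle z_i,z_j\rangle)\ge L^{-1/2}/16,
\]
so the average is at most $1-c_1$ by \eqref{eq:Hup}. It follows that $|V_i|^2\le2Q$, and that $|V_i-V_j|^2\ge c_1Q$ for $i\ne j$. Sudakov's inequality and Gaussian concentration \eqref{eq:gauss} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(2) and (3)]
If $\Gamma_L>4$, apply Lemma~\ref{lem:equal}(3) and Proposition~\ref{prop:lower} on the event $\mathcal B\cap\mathcal B'\cap\mathcal G$ from Section~\ref{sec:upper-iid}.

If $\Gamma_L\le4$, let $\Phi_0$ be the network with the same weights and no biases. Since $\Phi_0(x)=\lim_{t\to\infty}\Phi(tx)/t$, we have $\lip(\Phi)\ge\lip(\Phi_0)$, as observed in \cite{DFGSV}. The point mass at zero has $F(s)=s$ and satisfies \eqref{eq:radius} with $r=1$. So Proposition~\ref{prop:lower} applies to $\Phi_0$, with $Q=1$, on the event $\mathcal G$ for zero biases.

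Together with \eqref{eq:bad}, this proves (2) and the lower bound in (3). For the upper bound in (3), use the conditional expectation bounds from Section~\ref{sec:upper-iid} on $\mathcal B\cap\mathcal G\cap\mathcal B'$ and on $(\mathcal B\cap\mathcal G)\setminus\mathcal B'$. They give
\[
\EE[\lip(\Phi)]\lesssim\sqrt{d\,\Gamma_L\ln(\ee L)}+\delta\sqrt{dL\ln(\ee L)}+1\lesssim\sqrt{d\,\Gamma_L\ln(\ee L)} .\qedhere
\]
\end{proof}

\subsection{Arbitrary biases}\label{sec:lower-arb}

\begin{proof}[Proof of Theorem~\ref{thm:arbitrary}(2)]
Let all entries of $b^{(\ell)}$ equal $t^\ell$. As $t\to\infty$, the probability that all hidden pre-activations at $x=0$ are positive tends to one. On that event, $\lip(\Phi)\ge|W^{(L)}\cdots W^{(0)}|$. By rotation invariance, the square of this norm has the law of
\[
2^L\xi_0\prod_{\ell=1}^L\frac{\xi_\ell}N,
\]
where $\xi_0,\dots,\xi_L$ are independent chi-squared variables with $d,N,\dots,N$ degrees of freedom. Chernoff's bound gives $\PP(\xi_0<\ee^{-3}d)\le\ee^{-d}$ and $\PP(\xi_\ell/N<1-1/(2L))\le\exp(-cN/L^2)$ for $\ell\ge1$. We have $(1-1/(2L))^L\ge1/2$. By \eqref{eq:width}, the probability bound follows for sufficiently large $t$. It implies the bound in expectation, because $1-2\ee^{-d}\ge1/4$.
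\end{proof}

\appendix

\section{Postponed proofs for the preliminary results}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Put $t=\beta/q$ and $Y=(g+t)_+$, so that $2\,\EE Y^2=f(q)^2/q^2$.

(1) Gaussian integration by parts gives
\[
\frac{\mathrm d}{\mathrm dq}F(q^2)=4\,\EE[g(qg+\beta)_+]=2q\chi(q).
\]
The function $q\mapsto(qg+\beta)_+$ is nonnegative and convex, so its $L^2$-norm is convex. Since $2\,\EE g_+^2=1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:fprime}
0<f'(q)=\frac{2\,\EE[gY]}{\sqrt{2\,\EE Y^2}}\le\frac{2\,\EE[g_+Y]}{\sqrt{2\,\EE Y^2}}\le1 .
\end{equation}

(2) Applying Cauchy--Schwarz to $g\one_{Y>0}$ and $Y$ gives $f'(q)^2\le\kappa(q)$. Integration by parts and $\EE(g^3-2g)^2=7$ give
\[
\kappa(q)=2\,\EE[(g^3-2g)Y]\le\sqrt{14}\,f(q)/q .
\]
Next, \eqref{eq:fprime} implies $1-f'(q)^2\ge\min_{\lambda\in\RR}2\,\EE(g_+-\lambda Y)^2$. The variables $g\one_{g>0}$ and $\one_{g>0}$ are linearly independent in $L^2$. So, for fixed $t>0$ and every $\lambda$,
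\[
\EE_g(g_+-\lambda Y)^2\ge\EE_g\big[((1-\lambda)g-\lambda t)^2\one_{g>0}\big]\gtrsim(1-\lambda)^2+\lambda^2t^2\gtrsim\min\{t^2,1\}.
\]
Therefore
\[
\kappa(q)-1\le2\,\EE[g^2\one_{-t<g\le0}]\le\EE\min\{t_+^2,1\}\lesssim1-f'(q)^2,
\]
which gives the last claim.

(3) Let $\phi$ be the standard Gaussian density. For fixed $\beta$, the derivatives of $\chi,\kappa,\psi$ in $\ln q$ are $-2t\phi(t)$, $-2t^3\phi(t)$ and $2|t|\phi(t)$. These are bounded. Also, for fixed $\beta$, the function $\chi$ is monotone with values in $[0,1]$ or in $[1,2]$. Now average over $\beta$.

(4) If $f(2B)>2B$, then $B>0$ and $F(4B^2)-F(0)>3B^2$. By the mean value theorem, $\chi(s)>3/4$ for some $s\in(0,2B)$. Hence
\[
3/8<\PP(sg+\beta>0)\le\PP(g>2)+\PP(\beta>-4B).
\]
Markov's inequality gives $\PP(\beta>4B)\le1/32$. Since $\PP(g>2)<1/32$, the first claim follows. For the second, consider the event $\{|\beta|\le4q,\ g>4\}$.
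\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
We work on the completed probability space, so that the suprema below are measurable as in \cite[Appendix~B]{GSTV}. Fix $\ell$ and condition on $W^{(0)},\dots,W^{(\ell-1)}$. On the set of inputs with a given activation pattern in these layers, $J_\ell(x)$ is constant and $x^{(\ell)}$ equals $J_\ell(x)x$ plus a constant vector. By \eqref{eq:patterns}, each $E_\ell(x,x')$ is therefore contained in one of at most $(N/d)^{CLd}$ fixed subspaces of dimension at most $2d+2$.

Fix such a subspace $E$ and unit vectors $v,v'\in E$. Put
\[
\zeta_i=(Wv)_i(Wv')_i,\qquad I_i(u,u')=D(u)_{ii}D(u')_{ii},\qquad Z=\sup_{u,u'\in E}\Big|\sum_{i=1}^N\big(\zeta_iI_i(u,u')-\EE[\zeta_iI_i(u,u')]\big)\Big| .
\]
Then $Z$ bounds the left side of \eqref{eq:wdc} for these $v,v'$. The summands are independent. Homogeneous half-spaces in $E\times\RR$ have VC-dimension at most $2d+3$. By Sauer's lemma, for fixed $W$ the vector $(I_i(u,u'))_i$ therefore takes at most $(N/d)^{Cd}$ values. Symmetrization \cite[Lemma~6.3]{LT} with independent random signs $\sigma_i$ gives, for $\lambda>0$,
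\[
\EE\,\ee^{\lambda Z}\le\EE\exp\Big(2\lambda\sup_{u,u'}\Big|\sum_i\sigma_i\zeta_iI_i(u,u')\Big|\Big)\le2(N/d)^{Cd}\prod_{i=1}^N\EE\cosh(2\lambda\zeta_i).
\]
Each $N\zeta_i/2$ is a product of two standard Gaussians. So $\EE\cosh(2\lambda\zeta_i)\le\exp(C\lambda^2/N^2)$ for $\lambda\le cN$. Choosing $\lambda=cN\eta_0$ yields
\[
\PP(Z>\eta_0/2)\le2(N/d)^{Cd}\exp(-cN\eta_0^2).
\]
Furthermore, $\langle Wv,b_+\rangle$ is a centered Gaussian with variance $2|b_+|^2/N$. Its absolute value exceeds $\eta_0|b_+|/2$ with probability at most $2\exp(-cN\eta_0^2)$.

Take a union bound over $v,v'$ in a $1/4$-net of the unit sphere of $E$, which can be chosen with at most $9^{2d+2}$ points. The expressions in \eqref{eq:wdc} and \eqref{eq:cross} are bilinear and linear, respectively, so passing from the net to the sphere costs at most a factor $2$. Finally, take a union bound over $E$ and $\ell$. The failure probability is at most
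\[
\exp\big(CLd\ln(N/d)-c\sqrt{Nd}\big),
\]
and \eqref{eq:width} gives the claim.
\end{proof}

\section{Evaluation of the depth factor}\label{app:Gamma}

\begin{proof}[Proof of Proposition~\ref{prop:Gamma}]
(1) The first claim is Lemma~\ref{lem:equal}(1). The second follows from
\[
\chi(q)-1=\PP(\beta>q|g|)-\PP(\beta<-q|g|)\le0 .
\]

For the other parts, put $m(t)=2\,\EE(g+t)_+^2$ and $G(q)=F(q^2)-q^2=q^2\,\EE[m(\beta/q)-1]$. We have $m(0)=1$, $m'(0)=4/\sqrt{2\pi}$ and $m''(t)=4\,\PP(g\le t)$.

(2) Since $m$ is convex, monotone convergence shows that $G(q)/q$ decreases to $m'(0)\mu<0$ as $q\to\infty$. So $f(q_*)\le q_*$ for some $q_*>0$, and then $f(q)\le\max\{q,q_*\}$ for all $q$. If $B>0$, then \eqref{eq:X} and \eqref{eq:shift} give $\Gamma_L\le2\max\{1,q_*/B\}$. If $B=0$, then $\beta\le0$ almost surely, and (1) applies.

(3) Taylor's formula gives $t_+^2\le m(t)-1-m'(0)t\le2t^2$. Hence
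\[
G(q)\asymp_\alpha\mu q+B^2>0 .
\]
In particular, all orbits increase, and $\chi\ge c_0$ on $[B,\infty)$ by Lemma~\ref{lem:scalar}(4). By \eqref{eq:shift}, restricting the supremum in \eqref{eq:Gamma} to $s\ge B^2$ changes it by at most a constant factor.

Consider an orbit with $q_0\ge B$. By the mean value theorem,
\[
\frac{G(q_{j+1})}{G(q_j)}=\frac{F(q_{j+1}^2)-F(q_j^2)}{q_{j+1}^2-q_j^2}=\chi(\xi_j)\qquad\text{for some }\xi_j\in(q_j,q_{j+1}).
\]
We now use the bounded distortion argument from one-dimensional dynamics. The intervals $(q_j,q_{j+1})$ are disjoint, so $\sum_j|\ln\chi(\xi_j)-\ln\chi(q_j)|\le1/c_0$ by Lemma~\ref{lem:scalar}(3). Therefore
\begin{equation}\label{eq:distortion}
(F^{\circ L})'(q_0^2)\asymp\frac{G(q_L)}{G(q_0)}\asymp_\alpha\frac{\mu q_L+B^2}{\mu q_0+B^2}.
\end{equation}
This settles the case $\mu=0$. Let $\mu>0$, and note that $\mu\le B$. For $q\ge B$ we have $f(q)-q=G(q)/(f(q)+q)\asymp_\alpha\mu+B^2/q$. Since $f$ is increasing, it follows that
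\[
c_\alpha L\mu\le q_L\le\max\{q_0,B^2/\mu\}+C_\alpha L\mu .
\]
Thus the right side of \eqref{eq:distortion} is at most $C_\alpha(1+L\mu^2/B^2)$. For $q_0=B$, it is at least $c_\alpha(1+L\mu^2/B^2)$. Finally, $B^2\asymp_\alpha\EE\beta^2$.
\end{proof}

\end{document}
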